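\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UCB}{\mathrm{UCB}}

\begin{document}

\title{A Short Regret Analysis of Sleeping Competing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Sleeping Competing Bandits, a platform learns stable matchings between $N$ players and $K$ arms whose availability changes over time. The main theorem of Uba and Yamaguchi bounds the player-pessimal stable regret of their AC-UCB algorithm by $\mathrm{O}(NK\log T_i/\Delta^2)$, where $T_i$ is the number of rounds of player $p_i$ and $\Delta$ is the minimum reward gap. We prove this theorem in half a page, using only Hoeffding's inequality and the stability of the Gale--Shapley matching. The proof gives explicit constants and does not need their assumption $K=\mathrm{O}(\log T_i)$. We also simplify their lower bound and strengthen it to $\mathrm{\Omega}(NK\log T_i/\Delta^2)$. Thus AC-UCB has the optimal worst-case order for all $N,K\ge2$.
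\end{abstract}

\section{Introduction}

In the stochastic Multi-Armed Bandit (MAB) problem, a learner discovers the mean rewards of several arms by pulling them. The Upper Confidence Bound (UCB) algorithm~\cite{auer} does so with logarithmic regret, which is the best possible order~\cite{lai}. In the stable matching problem, both sides of a market have known preferences, and the Gale--Shapley (GS) algorithm~\cite{gs} finds a matching that no pair wishes to abandon.

\textit{Competing Bandits}~\cite{liu} combine the two problems: players learn their preferences from rewards while a platform matches them to arms. Uba and Yamaguchi~\cite{uy} let the available players, the available arms, and the arms' rankings and capacities change in every round. They call this model \textit{Sleeping Competing Bandits}, and their algorithm AC-UCB runs GS on the UCB indices.

Their analysis follows~\cite{liu}. It classifies unstable rounds by \emph{blocking triplets}, each consisting of a player, the arm it received, and a better arm. It then runs a UCB analysis for each of up to $NK^2$ triplets and sums a series of gaps to recover a factor of $K$. We show that there is no need to keep track of the better arm. It is enough to charge an unstable round to the arm that was received, because the sample count of that arm increases.

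\subsection{Main Contributions}

\begin{itemize}
\item \textbf{Regret Lower Bound:} With only two arms available per round, we obtain a lower bound of order $NK\log T_i/\Delta^2$ (Theorem~\ref{thm:lower}). The bound in \cite[Theorem~2]{uy} has $N(K-N+1)$ in place of $NK$.

\item \textbf{Regret Upper Bound:} Our main result is a short proof of \cite[Theorem~3]{uy} for the unmodified algorithm (Theorem~\ref{thm:upper}). It uses no triplets, no virtual arm for unmatched players, no series of gaps, and no bound on $K$. It also avoids two steps of the original proof that are not justified as written (Remark~\ref{rem:compare}). It can be read independently of the lower bound.
\end{itemize}

The other two theorems of~\cite{uy}, on unequal participation and on the algorithm AC-ETGS, are not treated here.

\section{Related Work}

\subsection{Single Player Multi-Armed Bandit}

Bandits with changing sets of arms were studied by Kleinberg, Niculescu-Mizil, and Sharma~\cite{kleinberg}. Our probabilistic tools are standard. The confidence interval argument is that of Auer, Cesa-Bianchi, and Fischer~\cite{auer}. Charging a suboptimal round to the counter of an under-sampled item comes from combinatorial bandits~\cite{chen,kveton}. The lower bound uses the change of measure of Lai and Robbins~\cite{lai} together with the Bretagnolle--Huber inequality~\cite{bh}, as in \cite[Chapter~16]{ls}.

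\subsection{Competing Bandits}

Liu, Mania, and Jordan~\cite{liu} observed that a blocking pair forces two UCB indices to be in the wrong order. We keep this observation and discard their covering by triplets.

The closest precedent for our upper bound argument is due to Jagadeesan et al.~\cite{jag}. They bound the instability of an optimistic matching by the confidence widths of the matched pairs, and they allow changing participants and markets without transfers. Their objective is a subsidy-based measure of instability. Inequality~\eqref{eq:chain} below applies the same principle to a single blocking pair, which lets us count unstable rounds directly.

In the lower bound, a low-priority player pays for the exploration of the others. This idea appears in~\cite{sank}, and Xu et al.~\cite{xu} study it in detail for static markets. Letting the contested arms take turns is the idea of~\cite{uy}. Our change is to replace their $N-1$ permanent arms by a single one.

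\section{Model and Method}

\subsection{Basic Notation and Definitions}

We use the model of~\cite{uy}, with players $p_1,\dots,p_N$, arms $a_1,\dots,a_K$, and rounds $t=1,\dots,T$. An arbitrary fixed \emph{schedule} specifies for each round the available players $\mathcal P_t$, the available arms $\mathcal A_t$, and for each available arm a capacity and a strict ranking of $\mathcal P_t$. The platform sees these data at the start of the round and chooses a matching $m_t$ that respects the capacities. We write $m_t(j)=k$ if $p_j$ receives $a_k$, and $m_t(j)=0$ if $p_j$ is unmatched. Let $H_j$ be the set of rounds in which $p_j$ is available, and let $T_j=|H_j|\ge1$.

Each pair $(p_j,a_k)$ has its own independent sequence of i.i.d.\ Bernoulli rewards with unknown mean $\mu_{j,k}\in(0,1)$. The $s$-th match of the pair reveals the $s$-th term. We set $\mu_{j,0}=0$. The \emph{gap} $\Delta$ is the largest number in $(0,1]$ such that
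\[
|\mu_{j,k}-\mu_{j,\ell}|\ge\Delta
\quad\text{whenever } p_j\in\mathcal P_t \text{ and } a_k,a_\ell\in\mathcal A_t \text{ are distinct.}
\]
It exists because the model forbids ties within a round. Logarithms are natural.

\subsection{Definitions of Regret}

\begin{definition}[Stable Matching~\cite{gs}]
A pair $(p_j,a_\ell)\in\mathcal P_t\times\mathcal A_t$ \emph{blocks} $m_t$ if
\begin{enumerate}
\item[\textup{(B1)}] $\mu_{j,\ell}>\mu_{j,m_t(j)}$, and
\item[\textup{(B2)}] $a_\ell$ has a vacancy or ranks $p_j$ above one of its partners.
\end{enumerate}
A matching that no pair blocks is \emph{stable}.
\end{definition}

Let $\overline m_t$ and $\underline m_t$ be the stable matchings of round $t$ that are best and worst, respectively, for all players.

\begin{definition}[Stable Regrets~\cite{liu,uy}]
The \emph{player-pessimal stable regret} of $p_i$ is
\[
\underline R_i=\sum_{t\in H_i}\bigl(\mu_{i,\underline m_t(i)}-\E[\mu_{i,m_t(i)}]\bigr).
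\]
The \emph{player-optimal stable regret} $\overline R_i$ has $\overline m_t$ in place of $\underline m_t$.
\end{definition}

\begin{definition}[$\alpha$-Consistency~\cite{uy}]
Fix a schedule for all $t\ge1$, and let $\alpha\in[0,1)$. A policy is \emph{$\alpha$-consistent} if, for all mean rewards, all $c>\alpha$, and all $i$, either $\overline R_i$ or $\underline R_i$ is at most $\mathrm{o}(T_i^c)$.
\end{definition}

\subsection{Awake Centralized UCB Algorithm}

Consider the $\tau$-th round in which $p_j$ is available. Let $n_{j,k}<\tau$ be the number of its earlier matches with $a_k$, and let $\hat\mu_{j,k}$ be their average reward. Define
\[
\UCB_{j,k}=\hat\mu_{j,k}+\sqrt{\frac{\log\tau}{n_{j,k}}},
\qquad\text{with } \UCB_{j,k}=+\infty \text{ if } n_{j,k}=0 .
\]
In AC-UCB~\cite{uy}, each available player ranks all available arms by decreasing index, with arbitrary tie-breaking. The platform then plays the output $m_t$ of player-proposing GS.

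We need only the stability of this output for the submitted rankings~\cite{gs}:
\begin{quote}
\textbf{(GS)} If $(p_j,a_\ell)\in\mathcal P_t\times\mathcal A_t$ satisfies (B2), then $p_j$ is matched to $a_\ell$ or to an arm that it ranked above $a_\ell$.
\end{quote}
Indeed, otherwise $a_\ell$ has rejected $p_j$, and from then on $a_\ell$ is full of players whom it prefers to $p_j$.

\section{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Let $N,K\ge2$ and $0<\Delta\le1/4$. There is an instance with gap $\Delta$ and $T_1=\dots=T_N=T$ on which $\overline R_N=\underline R_N$ and every $\alpha$-consistent policy satisfies
\[
\liminf_{T\to\infty}\frac{\underline R_N}{\log T}\ \ge\ \frac{(1-\alpha)(N-1)(K-1)}{32\Delta^2}.
\]
\end{theorem}

\begin{proof}
\textbf{Instances.} All players are always available, and all arms rank them as $p_1\succ\dots\succ p_N$. Arm $a_1$ is always available and has capacity $N$. Arms $a_2,\dots,a_K$ have capacity one and are available one at a time, in cyclic order. In the \emph{reference instance}, for $i<N$ and $k\ge2$,
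\[
\mu_{i,1}=\tfrac12,\qquad \mu_{i,k}=\tfrac12-\Delta,\qquad
\mu_{N,1}=\tfrac14,\qquad \mu_{N,k}=\tfrac34 .
\]
For each such pair, \emph{instance $(i,k)$} differs only in having $\mu_{i,k}=\frac12+\Delta$.

Since the arms share one ranking, the stable matching is unique: the players, in order, take their best arm with a free seat. So the two regrets coincide. In all these instances, each of $p_1,\dots,p_{N-1}$ gets its favorite available arm in the stable matching. In the reference instance, so does $p_N$. Hence no round contributes negatively to any regret considered below.

\textbf{Regret Analysis.} Let $T\ge K$, and let $B>0$ bound the regrets of $p_1,\dots,p_{N-1}$ in all these instances. Fix $i<N$ and $k\ge2$. Arm $a_k$ is available in $n\ge\lfloor T/(K-1)\rfloor$ rounds, and $p_i$ receives it in $X=X_{i,k}\le n$ of them. Let $P$ and $Q$ be the laws of the history $h$ of matchings and rewards in the reference instance and in instance $(i,k)$. They have the same finite support.

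The regret of $p_i$ is at least $\Delta\,\E_P[X]$ under $P$ and at least $\Delta\,\E_Q[n-X]$ under $Q$. Therefore, with $D=\E_P[\log(P/Q)]$,
\begin{equation}\label{eq:bh}
2B\ \ge\ \Delta\sum_h\bigl(XP+(n-X)Q\bigr)\ \ge\ \Delta n\sum_h\min\{P,Q\}\ \ge\ \frac{\Delta n}{2}\,e^{-D}.
\end{equation}
The last step is the Bretagnolle--Huber inequality. It follows from the Cauchy--Schwarz and Jensen inequalities:
\[
2\sum_h\min\{P,Q\}\ \ge\ \Bigl(\sum_h\sqrt{PQ}\Bigr)^2=\Bigl(\E_P\sqrt{Q/P}\Bigr)^2\ \ge\ e^{-D}.
\]

All factors of $P/Q$ cancel except those from the $X$ rewards of $(p_i,a_k)$. Given the past, each of these adds to $\log(P/Q)$ a term with mean
\[
2\Delta\log\frac{1+2\Delta}{1-2\Delta}\ \le\ \frac{8\Delta^2}{1-2\Delta}\ \le\ 16\Delta^2 .
\]
Thus $D\le16\Delta^2\,\E_P[X]$, and \eqref{eq:bh} gives $\E_P[X]\ge(16\Delta^2)^{-1}\log(\Delta n/(4B))$.

In the reference instance, $p_N$ loses at least $1/2$ whenever another player holds the available arm of capacity one. Hence
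\begin{equation}\label{eq:finite}
\underline R_N\ \ge\ \frac12\sum_{i<N}\sum_{k\ge2}\E_P[X_{i,k}]
\ \ge\ \frac{(N-1)(K-1)}{32\Delta^2}\,\log\frac{\Delta\lfloor T/(K-1)\rfloor}{4B}.
\end{equation}
For any $c>\alpha$, consistency allows $B=T^c$ for all large $T$. Divide by $\log T$, let $T\to\infty$, and then let $c\downarrow\alpha$. \qed
\end{proof}

\begin{remark}
Since $(N-1)(K-1)\ge NK/4$, this implies \cite[Theorem~2]{uy} for $N\ge2$. Inequality~\eqref{eq:finite} holds at every horizon $T\ge K$. It therefore also covers a growing $K=\mathrm{O}(\log T)$ under a uniform guarantee $B=\mathrm{O}(T^c)$ with $c<1$, as used in~\cite{uy}. For a single player, keep only $p_1$ and take $\Delta=1/4$. The same argument gives $\underline R_1\ge\Delta\sum_k\E_P[X_{1,k}]=\mathrm{\Omega}(K\log T)$.
\end{remark}

\begin{remark}
Unit capacities suffice. Cycle through the pairs $(i,k)$. For each pair, play one round with players $p_i,p_N$ and arms $a_1,a_k$, and then give every other player one round alone with $a_1$. After each such block, all players have had the same number $T'$ of rounds. The proof applies with $T'$ in place of $T$, where $n\ge\lfloor T'/((N-1)(K-1))\rfloor$ now counts the rounds in which both $p_i$ and $a_k$ are available.
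\end{remark}

\section{Regret Upper Bound}

\begin{theorem}\label{thm:upper}
On every instance, AC-UCB satisfies, for every player $p_i$,
\[
\underline R_i\ \le\ \E\bigl[\#\{t: m_t\text{ is unstable}\}\bigr]\ \le\ K\sum_{j=1}^N\Bigl(1+\frac{6\log T_j}{\Delta^2}\Bigr).
\]
In particular, if $T_i\ge2$ and $\log T_j=\mathrm{O}(\log T_i)$ for all $j$, as is the case when $T_j\approx T_i$, then $\underline R_i=\mathrm{O}(NK\log T_i/\Delta^2)$.
\end{theorem}

\begin{proof}
A stable matching gives $p_i$ at least its pessimal mean, and any other matching costs at most $1$. This proves the first inequality.

Suppose that $(p_j,a_\ell)$ blocks $m_t$. By (GS) and (B1), $p_j$ receives an arm $a_k$ with
\[
\UCB_{j,\ell}\le\UCB_{j,k}\qquad\text{and}\qquad\mu_{j,k}+\Delta\le\mu_{j,\ell}.
\]
Call such a round a \emph{mistake} of $p_j$. We fix $j$, drop it from the indices of arm statistics, and count its mistakes over its own rounds $\tau=1,\dots,T_j$.

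Call $\tau$ \emph{bad} if $|\hat\mu_k-\mu_k|>\sqrt{(\log\tau)/n_k}$ for some arm with $n_k\ge1$. For fixed $k$ and $s$, Hoeffding's inequality~\cite{hoeffding} says that the average of the first $s$ terms of the reward sequence differs from $\mu_k$ by more than $x$ with probability at most $2e^{-2sx^2}$. For $x=\sqrt{(\log\tau)/s}$ this equals $2/\tau^2$. By a union bound over $k$ and $1\le s<\tau$, the expected number of bad rounds is at most
\[
\sum_{\tau=2}^{T_j}\frac{2K}{\tau}\ \le\ 2K\log T_j .
\]

If a mistake occurs in a round that is not bad, then the received arm $a_k$ has $n_k=0$ or
\begin{equation}\label{eq:chain}
\mu_k+\Delta\ \le\ \mu_\ell\ \le\ \UCB_\ell\ \le\ \UCB_k\ \le\ \mu_k+2\sqrt{(\log\tau)/n_k}.
\end{equation}
In both cases $n_k\le4(\log T_j)/\Delta^2$, and the round increases $n_k$ by one. So there are at most $K(1+4(\log T_j)/\Delta^2)$ such mistakes. Add the two counts, use $\Delta\le1$, and sum over $j$. \qed
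\end{proof}

\begin{remark}\label{rem:compare}
The proof in~\cite{uy} bounds the contribution of each triplet $(p_j,a_\ell,a_k)$ by $4+4(\log T_j)/(\mu_{j,\ell}-\mu_{j,k})^2$ and then sums. Two of its steps need repair, and the argument above uses neither.

First, it uses $\sum_k(\mu_{j,\ell}-\mu_{j,k})^{-2}\le2/\Delta^2$, where $a_k$ ranges over the worse arms that are ever available together with $a_\ell$. This holds in a static market, but here $\Delta$ does not separate two arms that never appear together. For example, give half of the arms mean $\frac12$ and the other half mean $\frac12-\Delta$. Let each round offer one arm from each half, running through all such pairs. Then the inverse squared gaps of one player's triplets sum to $K^2/(4\Delta^2)$, so a factor of $K$ is lost.

Second, the additive constant $4$ comes from applying Hoeffding's inequality conditionally on the sample count, although that count depends on the rewards. A union bound over the count is valid, but it gives a term of order $\log T_j$. We pay this term once per player and arm, whereas paying it per triplet would cost $NK^2$ such terms.
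\end{remark}

\section{Conclusion}

Charging each unstable round to an arm that was received gives a short proof of the $\mathrm{O}(NK\log T_i/\Delta^2)$ bound for AC-UCB, with no restriction on $K$. A market with two arms per round shows that this order is optimal in the worst case for all $N,K\ge2$ and $\Delta\le1/4$. Our results do not decide whether the same order is attainable for the player-optimal stable regret, for which~\cite{uy} gives $\mathrm{O}(NK^2\log T_i/\Delta^2)$.

\end{document}
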